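# On Generalized Linearity and Flat Levels of Rational Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonconstant ratio of polynomials is shown to be quasilinear on an open convex set, where its denominator is positive, exactly when it is a monotone rational function of a linear fractional one. Apart from monotonicity, this canonical form already follows from finitely many *flat levels*, that is, intermediate values whose lower and upper level sets are both convex. For a ratio in lowest terms of degree $d\geqslant2$, with denominator of degree $q$, it suffices to have more than $\max\{d+q-1,3q-1\}$ flat levels if $q<d$, and more than $3d-3$ if $q=d$. These bounds are optimal whenever $d\geqslant 2q$ or $d\leqslant4$, and the second one is optimal exactly for $d=2,3,4,6$. When the denominator is affine and nonconstant and the domain is the halfspace where it is positive, two flat levels suffice in every degree. Consequences for optimization over polytopes are derived.

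**AMS Subject Classifications:** 90C26, 90C32, 26B25, 52C35

**Key words:** Generalized convexity, Fractional programming, Pseudolinear functions, Hyperplane arrangements

## 1. Introduction

Ratios of polynomials enter fractional programming whenever linear or quadratic ratios are added, multiplied or divided. The resulting problems may have many local optima, so it is useful to recognize the objectives which behave like linear ones.

A function on an open convex set $X\subseteq\mathbb R^n$ is *quasilinear* when all its lower and upper level sets are convex or, equivalently, when it is monotone on every segment. A differentiable function is *pseudolinear* when it and its opposite are pseudoconvex. The basic theory of these generalized linear functions can be found in [5, 8, 13].

Cambini and Carosi [6, Theorems 7 and 10] studied a quadratic function divided by $b^Tx+b_0$, on the halfspace where this denominator is positive. They proved that the two notions coincide there, and that they hold exactly when the ratio is affine or has the form

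$$\alpha b^Tx+\beta+\frac{\alpha\gamma}{b^Tx+b_0},\qquad\alpha\neq0,\ \gamma<0. \tag{1}$$

Their result was reformulated by Rapcsák [16] and given a shorter proof by Ujvári [20]; see also [17]. Other particular fractional classes are treated in [5]. Quasiconvex polynomials of odd degree on $\mathbb R^n$ are known to be monotone functions of a linear form [1].

In this paper we remove the restrictions on the degrees and on the domain, and we obtain the canonical form from finitely many level sets. We consider

$$f(x)=\frac{P(x)}{Q(x)},\qquad q=\deg Q,\qquad d=\max\{\deg P,\deg Q\}\geqslant2, \tag{2}$$

where $P,Q$ are coprime real polynomials and $Q>0$ on a nonempty open convex set $X\subseteq\mathbb R^n$, $n\geqslant2$. The pair $(d,q)$ is the *type* of $f$. A number $t$ with $\inf_Xf<t<\sup_Xf$ is a *flat level* if both $\{x\in X:f(x)\leqslant t\}$ and $\{x\in X:f(x)\geqslant t\}$ are convex. Put

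$$N(d,q)=\begin{cases}\max\{d+q-1,\ 3q-1\}&\text{if }q<d,\\ 3d-3&\text{if }q=d.\end{cases} \tag{3}$$

We prove the following results.

- If $f$ has more than $N(d,q)$ flat levels, then $f=\varphi(u/v)$ with $u,v$ affine and $\varphi$ rational (Theorem 7). This leads to a description of all quasilinear and all pseudolinear functions of the kind (2) (Theorem 8).
- The bound $N(d,q)$ is optimal for $d\geqslant2q$, for $d\leqslant4$, and for the types $(6,5)$ and $(6,6)$. For $q=d$ it is optimal exactly when $d\in\{2,3,4,6\}$ (Corollary 15).
- Already $d+q-1$ flat levels force $f$ to depend on at most four affine functions, whatever $n$ is. This threshold is optimal for every type with $d\geqslant3$ and $q\neq1$ (Theorems 7 and 13).
- If $q=1$ and $X=\{Q>0\}$, two flat levels give the canonical form. For the functions of [6], having two flat levels is equivalent to being pseudolinear (Theorem 10).

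Each flat level yields a linear factor of $P-tQ$, which links the problem to pencils of hypersurfaces. When all levels are flat, the representation $\varphi(u/v)$ could also be deduced from the Bertini–Krull theorem [19]. The bounds on reducible members of a pencil in [4, 18, 21] would lead to a threshold of about $d^2$ levels. In two variables, the classical count of invariant lines of a foliation [15] would lead to about $6d$. Our thresholds come instead from counting how the flat hyperplanes meet outside $X$, by means of an incidence inequality of Langer and of de Borbon and Panov [2, 3].

## 2. Preliminary results

We begin with a one-level version of a familiar property of generalized linear functions (see [8, 13]).

**LEMMA 1.** *If $t$ is a flat level of the function (2), there is a nonconstant affine function $\ell$ which vanishes somewhere in $X$ and has the same sign as $f-t$ at every point of $X$. Moreover, $\ell$ divides $P-tQ$ and does not divide $Q$.*

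*Proof.* The convex sets $\{f\leqslant t\}$ and $\{f\geqslant t\}$ have nonempty interiors. These interiors are disjoint, since $f$ is not constant on any open set. Hence some nonconstant affine $\ell$ is nonpositive on the first set and nonnegative on the second.

It follows that $\ell$ takes both signs on $X$, that $f<t$ where $\ell<0$, and that $f>t$ where $\ell>0$. By continuity $f=t$ on $X\cap\{\ell=0\}$. On this nonempty relatively open part of a hyperplane, $P-tQ$ vanishes and $Q$ does not. □

A *configuration* is a finite set $\mathcal A$ of nonzero, pairwise nonproportional vectors of a real vector space. Its *rank* is the dimension of its span. A *connecting plane* is a two-dimensional subspace spanned by two members, and $\delta_{\mathcal A}(a)$ denotes the number of connecting planes containing $a\in\mathcal A$. If $E$ is a subspace and $a\notin E$, the planes joining $a$ to the members of $E$ are distinct, so that

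$$|\mathcal A\cap E|\leqslant\delta_{\mathcal A}(a). \tag{4}$$

The next inequality is due to Langer in rank three and to de Borbon and Panov in general (see [2] and [3, Corollary 4.1]). For completeness we include a proof, which follows the method of [3] and uses Forster's normalization [9].

**PROPOSITION 2.** *Let $\mathcal A$ be a configuration of $m$ vectors spanning $\mathbb R^\rho$, $\rho\geqslant3$. Suppose that every subspace of dimension $j$, $0<j<\rho$, contains fewer than $jm/\rho$ members. Then*

$$\sum_{a\in\mathcal A}\delta_{\mathcal A}(a)\geqslant\Big(1-\frac2\rho\Big)m^2+m.$$

*Proof.* We first show that $\Psi(M)=\sum_a\log(a^TMa)$ has a minimum over the symmetric positive definite matrices of determinant one. By compactness of the Grassmannians, there is $\varepsilon>0$ such that fewer than $jm/\rho$ members lie at distance less than $\varepsilon$ from any subspace of dimension $j$, $0<j<\rho$. We also take $\varepsilon\leqslant\min_a\|a\|$.

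Let $e^{\mu_1}\leqslant\dots\leqslant e^{\mu_\rho}$ be the eigenvalues of $M$, and let $E_j$ be spanned by the first $j$ vectors of a corresponding orthonormal eigenbasis. Let $j(a)\geqslant1$ be the least $j$ with $\operatorname{dist}(a,E_j)<\varepsilon$. Then $a^TMa\geqslant\varepsilon^2e^{\mu_{j(a)}}$. For $j<\rho$, the number $m_j$ of members with $j(a)\leqslant j$ is at most $(jm-1)/\rho$. Since $\sum_j\mu_j=0$, summation by parts gives

$$\Psi(M)-2m\log\varepsilon\geqslant\sum_{j<\rho}\Big(\frac{jm}\rho-m_j\Big)(\mu_{j+1}-\mu_j)\geqslant\frac{\mu_\rho-\mu_1}\rho.$$

Thus $\Psi$ has compact lower level sets, and a minimizer $M$ exists.

Replace each $a$ by $M^{1/2}a/\|M^{1/2}a\|$, which preserves the incidences. The identity is now a minimizer, and the Lagrange condition reads $\sum_aaa^T=(m/\rho)I$. Hence $\sum_{a,a'}(a^Ta')^2=m^2/\rho$.

If a connecting plane $\Pi$ has $m_\Pi$ members, then $\sum_{a\in\Pi}aa^T$ has rank two and trace $m_\Pi$. Therefore $\sum_{a,a'\in\Pi}(a^Ta')^2\geqslant m_\Pi^2/2$. Two distinct members lie in exactly one connecting plane, so

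$$\frac{m^2}\rho-m\geqslant\sum_\Pi\Big(\frac{m_\Pi^2}2-m_\Pi\Big)=\frac{m(m-1)}2-\frac12\sum_a\delta_{\mathcal A}(a).\qquad\square$$

The case of equality in rank three is settled by a theorem of Panov [14, Theorem 1.1].

**PROPOSITION 3.** *Suppose that each of $3j$ distinct lines of the real projective plane meets the others in exactly $j+1$ points. Then $j\in\{1,2,3,5\}$.*

We shall mostly use these results in the following form. The inequality in (i) is due to Han [10]; for bounds of this kind in higher dimension see Kroeker and Lund [11].

**COROLLARY 4.** *Let $\mathcal A$ be a configuration of $m$ vectors, and let $\delta$ be an integer with $\delta_{\mathcal A}(a)\leqslant\delta$ for all $a\in\mathcal A$.*

(i) *If $\mathcal A$ has rank three, then $m\leqslant3(\delta-1)$, and equality implies $\delta\in\{2,3,4,6\}$.*

(ii) *If $\mathcal A$ has rank at least four, then $m\leqslant2(\delta-1)$.*

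*Proof.* (i) Here $\delta\geqslant2$, and by (4) a plane contains at most $\delta$ members. Assume that $m>3(\delta-1)$, or that $m=3(\delta-1)$ and $\delta\geqslant3$. Then $1<m/3$ and $\delta<2m/3$, so Proposition 2 yields

$$m\delta\geqslant\sum_a\delta_{\mathcal A}(a)\geqslant m\Big(\frac m3+1\Big)\geqslant m\delta.$$

Hence $m=3(\delta-1)$ and $\delta_{\mathcal A}(a)=\delta$ for all $a$. Proposition 3 applies to the projective lines $a^\perp$, with $j=\delta-1$.

(ii) A generic linear map onto $\mathbb R^4$ keeps every independent set of at most four members independent, so we may assume that the rank is four. Then $\delta\geqslant3$. By (4), a three-dimensional subspace contains at most $\delta$ members. A plane contains at most $\delta-1$, as is seen by adjoining a member outside it.

If $m>2(\delta-1)$, then $1<m/4$, $\delta-1<m/2$ and $\delta<3m/4$. Proposition 2 then gives $\delta\geqslant m/2+1$, a contradiction. □

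## 3. Generalized Linearity of Rational Functions

Throughout this section $f$ is the function (2). For $z=(z_0,x)\in\mathbb R^{n+1}$ define the forms (homogeneous polynomials)

$$F(z)=z_0^dP(x/z_0),\qquad \widehat Q(z)=z_0^qQ(x/z_0),\qquad G=z_0^{d-q}\widehat Q.$$

The forms $F$ and $G$ have degree $d$. They are coprime, because $P,Q$ are coprime and $z_0$ does not divide both. We identify affine functions on $\mathbb R^n$ with linear forms on $\mathbb R^{n+1}$, the constant $1$ corresponding to $z_0$. With $\partial_\xi$ denoting the derivative along $\xi$, let

$$K=\{\xi\in\mathbb R^{n+1}:\partial_\xi F\equiv0,\ \partial_\xi G\equiv0\},\qquad r(f)=n+1-\dim K.$$

Thus $r(f)$ is the rank of a matrix which can be read off the coefficients of $P$ and $Q$.

**LEMMA 5.** *The following statements hold.*

(i) *$\xi\in K$ if and only if $G\,\partial_\xi F-F\,\partial_\xi G\equiv0$.*

(ii) *$P$ and $Q$ are forms of degree $d$ in $r(f)$ linearly independent affine functions, and $r(f)\geqslant2$.*

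(iii) *$r(f)=2$ if and only if*

$$f=\varphi(u/v) \tag{5}$$

*with $u,v$ affine and $\varphi$ a real rational function. In this case $u,v$ can be chosen linearly independent with $v>0$ on $X$. Then $w=u/v$ has no stationary point in $X$, and $\varphi$ has degree $d$ and no pole in the open interval $J=w(X)$.*

*Proof.* (i) If the identity holds, coprimality shows that $F$ divides $\partial_\xi F$ and $G$ divides $\partial_\xi G$. Both derivatives then vanish for degree reasons. The converse is clear.

(ii) The forms $F,G$ are invariant under translations by $K$. Hence they are forms in a basis of the linear forms vanishing on $K$. Being coprime, they cannot both be multiples of a power of one linear form.

(iii) If (5) holds, the common kernel of the linear forms $u,v$ lies in $K$ by (i), so $r(f)=2$.

Conversely, let $P=F_2(u,v)$ and $Q=G_2(u,v)$, where $F_2,G_2$ are coprime binary forms of degree $d$. As $Q>0$, the convex set $(u,v)(X)\subseteq\mathbb R^2$ misses the origin. Some nonzero combination of $u,v$ is therefore nonnegative on $X$, and it is positive because $X$ is open. After a change of basis this combination is $v$. Now $\varphi(\tau)=F_2(\tau,1)/G_2(\tau,1)$ has degree $d$ and no pole in $J$.

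Finally, $\nabla w(x)=0$ would make the affine function $u-w(x)v$ vanish identically, against the independence of $u,v$. In particular $J$ is open. □

Let $t_1,\dots,t_k$, $k\geqslant1$, be distinct flat levels, and let $\ell_1,\dots,\ell_k$ be given by Lemma 1. Then $\ell_i$ divides $F-t_iG$ and does not divide $G$. Put

$$\mathcal A=\{\ell_1,\dots,\ell_k\},\qquad\mathcal A^+=\begin{cases}\mathcal A\cup\{z_0\}&\text{if }q<d,\\ \mathcal A&\text{if }q=d.\end{cases}$$

These are configurations, since the sets $X\cap\{\ell_i=0\}$ are nonempty and disjoint. Let $\rho$ be the rank of $\mathcal A^+$. The next lemma bounds the number of connecting planes and compares $\rho$ with $r(f)$.

**LEMMA 6.** *The following statements hold.*

(i) *Every member of $\mathcal A^+$ lies in at most $d$ connecting planes. If $q<d$, every $\ell_i$ lies in at most $q$ connecting planes not containing $z_0$.*

(ii) *If $k\geqslant d+q-1$, then $r(f)\leqslant\rho+1$. If $k\geqslant d+q$, then $r(f)\leqslant\rho$.*

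*Proof.* (i) The connecting planes through a member $a$ correspond to the restrictions of the other members to $\ker a$, taken up to proportionality.

On $\ker\ell_i$ we have $F-t_jG=(t_i-t_j)G$. So, for $j\neq i$, the restriction of $\ell_j$ divides the restriction of $G$, which is a nonzero form of degree $d$. If $q<d$, the restriction of $z_0$ divides this form too, and every other linear factor divides the restriction of $\widehat Q$. This proves the assertions on $\ell_i$.

If $q<d$, then on $\ker z_0$ we have $F-t_jG=F\not\equiv0$. Hence all the restrictions of the $\ell_j$ divide one nonzero form of degree $d$, which proves the assertion on $z_0$.

(ii) Let $Z$ be the common kernel of the members of $\mathcal A^+$, so that $\dim Z=n+1-\rho$. For $\xi\in Z$ put

$$W_\xi=\widehat Q\,\partial_\xi F-F\,\partial_\xi\widehat Q.$$

This is a form of degree $d+q-1$ depending linearly on $\xi$. Write $F-t_iG=\ell_iR_i$. Since $\ell_i(\xi)=0$, and $\xi_0=0$ when $q<d$, we get

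$$z_0^{d-q}W_\xi=G\,\partial_\xi F-F\,\partial_\xi G=\ell_i\,(G\,\partial_\xi R_i-R_i\,\partial_\xi G).$$

Therefore $\ell_1\cdots\ell_k$ divides $W_\xi$. The linear map $\xi\mapsto W_\xi$ thus has rank at most one if $k=d+q-1$, and it is zero if $k\geqslant d+q$. Its kernel lies in $K$ by Lemma 5(i). □

We can now prove the main result.

**THEOREM 7.** *Let the function (2) have at least $k$ flat levels on $X$.*

(i) *If $k\geqslant d+q-1$, then $r(f)\leqslant4$.*

(ii) *If $k\geqslant d+q$, then $r(f)\leqslant3$.*

(iii) *If $k>N(d,q)$, then $f$ has the form (5).*

(iv) *If $q=d\notin\{2,3,4,6\}$, then $k=3d-3$ is enough in* (iii).

*Proof.* We claim that

$$\rho\geqslant4\ \Rightarrow\ k\leqslant d+q-2,\qquad\qquad\rho=3\ \Rightarrow\ k\leqslant N(d,q). \tag{6}$$

For $q=d$ both implications follow from Lemma 6(i) and Corollary 4 with $\delta=d$. So let $q<d$ and $\rho\geqslant3$.

Suppose first that $z_0\notin\operatorname{span}\mathcal A$. The planes joining $z_0$ to the $\ell_i$ are then distinct, so $k\leqslant d$. Moreover $\mathcal A$ has rank $\rho-1$, so $\ell_1$ lies in at least $\rho-2$ connecting planes of $\mathcal A$. None of them contains $z_0$, whence $\rho-2\leqslant q$. Thus $k\leqslant d\leqslant d+q-(\rho-2)$, which gives (6).

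Suppose next that $z_0\in\operatorname{span}\mathcal A$. Then $\mathcal A$ has rank $\rho$, and

$$\delta_{\mathcal A}(\ell_i)\leqslant\delta_{\mathcal A^+}(\ell_i)\leqslant q+1.$$

If $\rho\geqslant4$, Corollary 4(ii) applied to $\mathcal A$ and to $\mathcal A^+$ gives $k\leqslant2q$ and $k+1\leqslant2d-2$. Adding these, $2k\leqslant2d+2q-3$, so $k\leqslant d+q-2$.

If $\rho=3$, Corollary 4(i) gives $k\leqslant3q$. Hence $k\leqslant N(d,q)$ unless $k=3q$ and $d\leqslant2q$. In that event $q\geqslant1$, and $\mathcal A^+$ has $m=3q+1>3$ members. Every plane misses some $\ell_i$, so by (4) it contains at most $q+1<2m/3$ members. Proposition 2 and Lemma 6(i) now give

$$3q^2+5q+\frac43=\frac{m^2}3+m\leqslant3q(q+1)+d\leqslant3q^2+5q.$$

This contradiction completes the proof of (6).

If $k\geqslant d+q-1$, then $\rho\leqslant3$ by (6), and Lemma 6(ii) gives (i) and (ii).

Since $N(d,q)\geqslant d+q-1$, the hypothesis of (iii) implies both $k\geqslant d+q$ and $\rho\leqslant2$. Hence $r(f)=2$, and Lemma 5(iii) applies.

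In (iv) we have $k=3d-3\geqslant2d$, so $r(f)\leqslant\rho\leqslant3$. The value $\rho=3$ is excluded by the equality statement of Corollary 4(i). □

The characterization of generalized linearity follows.

**THEOREM 8.** *For the function (2), with the notation of Lemma 5*(iii)*, the following statements hold.*

(i) *$f$ is quasilinear on $X$ if and only if it has the form (5) with $\varphi$ monotone on $J$.*

(ii) *$f$ is pseudolinear on $X$ if and only if it has the form (5) and $\varphi'$ has no zero in $J$.*

(iii) *The stationary points of a quasilinear $f$ lie on at most $d-1$ hyperplanes. If $d=2$ there are none, and $f$ is pseudolinear.*

*Proof.* For $x,x'\in X$ we have

$$\nabla w(x)^T(x'-x)=\frac{v(x')}{v(x)}\big(w(x')-w(x)\big). \tag{7}$$

In particular, $w$ is constant or strictly monotone on each segment.

(i) A quasilinear $f$ has infinitely many flat levels, so Theorem 7 gives (5). Every compact subinterval of $J$ is the image under $w$ of a segment of $X$. Hence $\varphi\circ w$ is monotone on all segments exactly when $\varphi$ is monotone on $J$.

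(ii) A pseudolinear $f$ is quasilinear. It has no stationary point, because such a point would be both a global minimum and a global maximum. So $\varphi'\neq0$ on $J$.

Conversely, if $\varphi'$ has no zero, (7) shows that $\nabla f(x)^T(x'-x)$ and $f(x')-f(x)$ always have the same sign. Hence $f$ and $-f$ are pseudoconvex.

(iii) The numerator of $\varphi'$ is nonzero and has degree at most $2d-2$. By monotonicity its zeros in $J$ have even multiplicity, so there are at most $d-1$ of them. At such a zero $\tau_0$, the function $\varphi-\varphi(\tau_0)$ vanishes to order at least three, which requires $d\geqslant3$. □

For ratios of two quadratic functions the canonical form can be made explicit.

**COROLLARY 9.** *Let $d=2$. Then $f$ is pseudolinear (equivalently, quasilinear) on $X$ if and only if there are linearly independent affine functions $u,v$, positive on $X$, such that*

$$f=\frac{\alpha_1u^2+\alpha_2v^2}{\beta_1u^2+\beta_2v^2}\quad(\alpha_1\beta_2\neq\alpha_2\beta_1)\qquad\text{or}\qquad f=\beta+\alpha\Big(\frac uv-\frac vu\Big)\quad(\alpha\neq0).$$

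*Proof.* Sufficiency follows from Theorem 8(ii). For necessity, regard $P,Q$ as coprime binary quadratic forms in $u,v$.

Suppose that their span contains a nonzero square, which we may take to be $u^2$. By coprimality, a member not proportional to $u^2$ has a nonzero coefficient of $v^2$. Completing the square and changing $v$, we see that the span is generated by $u^2$ and $v^2$. A zero of $u$ or $v$ in $X$ would be a stationary point of $f$. Up to changes of sign we obtain the first form.

Otherwise the discriminant never vanishes on the nonzero members of the span. Some member has a real root, so the discriminant is always positive. We may then take $Q=uv$ with $u,v>0$ on $X$. Writing $P=au^2+\beta uv+cv^2$, the discriminant of $P-\beta Q$ gives $ac<0$. Rescaling $u$ yields the second form. □

On the domain considered in [6], the number of levels needed does not grow with the degree.

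**THEOREM 10.** *Let $Q(x)=b^Tx+b_0$ with $b\neq0$, and let $X=\{Q>0\}$. If the function (2) has two flat levels, then*

$$f=\pi(Q)+\frac{\kappa}{Q}, \tag{8}$$

*where $\pi$ is a polynomial of degree $d-1$ and $\kappa\neq0$. For $d=2$, the function $f$ has two flat levels if and only if it is pseudolinear.*

*Proof.* Let $t_1<t_2$ be flat levels and put $\Sigma=\{x\in\mathbb R^n:\ell_1(x)>0>\ell_2(x)\}$. By Lemma 1,

$$\Omega=\Sigma\cap X=\{x\in X:t_1<f(x)<t_2\}$$

is a nonempty open set on which $f$ is bounded.

Suppose that $\ell_1,\ell_2$ have a common zero $x^0$. Then $P(x^0)=t_1Q(x^0)=t_2Q(x^0)$, so $Q(x^0)=0$ and $\Omega-x^0$ is an open cone. Choose $h$ in this cone at which the leading form of $P$ is nonzero. Then $f(x^0+\lambda h)=P(x^0+\lambda h)/(\lambda b^Th)$ is unbounded as $\lambda\to+\infty$, a contradiction. Hence the gradients of $\ell_1,\ell_2$ are parallel.

If $b$ were not parallel to them, $\Sigma$ would meet $\{Q=0\}$ in a nonempty relatively open set. Its points are limits of points of $\Omega$, so $P=fQ$ would vanish there. Then $Q$ would divide $P$, which is excluded.

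Thus $\Omega$ is a union of hyperplanes $\{Q=\text{const}\}$. On each of them the polynomial $P$ is bounded, hence constant. The derivatives of $P$ orthogonal to $b$ therefore vanish on $\Omega$, and so identically. This makes $P$ a polynomial in $Q$ and proves (8).

For $d=2$, formula (8) reads $f=\alpha Q+\beta+\kappa/Q$ with $\alpha\kappa\neq0$. If $\alpha\kappa>0$, every intermediate value is taken on two different hyperplanes, so no level is flat. Hence $\alpha\kappa<0$, which is the form (1), and $f$ is pseudolinear by Theorem 8. The converse is clear. □

**EXAMPLE 11.** One level is not enough in Theorem 10. Indeed, $0$ is a flat level of $x_1(1+x_2^{d-1})/x_2$ on $\{x_2>0\}$, and this function does not have the form (8).

The hypothesis on the domain is also needed. The function

$$f(x)=x_1+\frac{x_1^2-1}{x_2},\qquad X=\{|x_1|<2,\ x_2>4\},$$

is strictly increasing in $x_1$ and equals $\pm1$ for $x_1=\pm1$. It has $N(2,1)=2$ flat levels, while $r(f)=3$.

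**EXAMPLE 12.** The function $(x_1-1)^3/x_1$ has derivative $(x_1-1)^2(2x_1+1)/x_1^2$. It is therefore quasilinear but not pseudolinear on $\{x_1>0\}$. The same is true of $(x_1-1)^3(x_1+1)^{d-3}/x_1^q$ on a thin slab around $\{x_1=1\}$. So the equivalence of the two notions fails for every type with $d\geqslant3$.

## 4. Rational Functions with Many Flat Levels

This section examines the optimality of Theorem 7. Both constructions rely on the following observation. Let $X=I\times Y$, with $I$ an open interval, and let $\partial f/\partial x_1>0$ on $X$. Suppose that a hyperplane meets every segment $I\times\{y\}$, $y\in Y$, and that $f=t$ on its intersection with $X$. Then $f-t$ has opposite signs on the two sides of the hyperplane, so $t$ is a flat level.

**THEOREM 13.** *Let $n\geqslant2$, $d\geqslant2$ and $0\leqslant q\leqslant d$.*

(i) *Some function of type $(d,q)$ with $r(f)=3$ has $d+q-1$ flat levels on a suitable $X\subseteq\mathbb R^n$.*

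(ii) *If $d\geqslant3$ and $q\neq1$, some function of type $(d,q)$ with $r(f)=n+1$ has $d+q-2$ flat levels on a suitable $X\subseteq\mathbb R^n$.*

*Proof.* Write $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$. For (i) put $j=1$ and $g(y)=y_1$. For (ii) put $j=2$ and $g(y)=\|y\|^2$. In both cases $d>j$, and either $q\geqslant j$ or $q=0$.

Let $k=d+q-j$, choose distinct $s_1,\dots,s_k\in(1,2)$, and put $p(s)=\prod_i(s-s_i)$. We take

$$P=A(s)+g(y)B(s),\qquad Q=C(s)+g(y)D(s),\qquad BC-AD=p, \tag{9}$$

with polynomials $A,B,C,D$ chosen as follows.

If $q=0$, let $A=s$, $B=p$, $C=1$ and $D=0$. Let $X$ be the product of $(1,2)$ and a small ball centred at the origin. Then $\partial f/\partial s>0$ on $X$, and $f=s_i$ for $s=s_i$.

If $q\geqslant j$, let $B=s^{d-j}$ and $D=(s+1)^{q-j}$. These are coprime, so there is $C$ with $\deg C<\deg D$ and $BC\equiv p\pmod D$; we take $C=0$ if $D=1$. Then $A=(BC-p)/D$ has degree $d$. Since $(B/D)'>0$ on $[1,2]$ and

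$$f=\frac{B+A/g}{D+C/g},$$

we have $Q>0$ and $\partial f/\partial s>0$ on $X=(1,2)\times\{y_1>R\}$ for large $R$. For $s=s_i$, the function $f$ takes the constant value $B(s_i)/D(s_i)$.

In both cases we obtain $k$ distinct flat levels, and $\deg P=d$, $\deg Q=q$. A common factor of $P$ and $Q$ divides $BQ-DP=p$. No $s-s_i$ divides $Q$, because $Q>0$ on $X$. Hence $P,Q$ are coprime.

It remains to compute $K$. For $\xi=(\xi_0,\sigma,\eta)$, at the point $z=(1,s,y)$ we have

$$\partial_\xi\frac FG=(\sigma-\xi_0s)\frac{\partial f}{\partial s}+\frac{p(s)}{Q^2}\,(\eta-\xi_0y)^T\nabla g(y).$$

If $\xi\in K$, setting $s=s_i$ gives $\sigma=\xi_0s_i$ for all $i$. When $q\geqslant j$ we have $k\geqslant2$, so $\xi_0=\sigma=0$. When $q=0$ the same conclusion follows from $\partial_\xi z_0^d=0$. Therefore

$$K=\{(0,0,\eta):\eta^T\nabla g\equiv0\},$$

which has dimension $n-2$ for $j=1$ and dimension $0$ for $j=2$. □

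In these examples the flat hyperplanes are parallel. In certain degrees more levels are obtained from the symmetry planes of the regular polyhedra. The construction is close to the foliations tangent to reflection arrangements in [12]. It is also related to Ruppert's complex pencils with $3d-3$ members containing a line [18], and for $d=3$ it uses the same net of cubics. The additional task here is to place all the lines across one convex domain as flat levels.

**THEOREM 14.** *Let $d\in\{3,4,6\}$ and $q\in\{d-1,d\}$. Some function of type $(d,q)$ with $r(f)=3$ has $N(d,q)$ flat levels on an open rectangle of $\mathbb R^2$.*

*Proof.* Note that $N(d,d)=3d-3$ and $N(d,d-1)=3d-4$.

*Step 1: an invariant form.* For $d=3,4,6$, let $\Gamma$ be the full symmetry group of the regular tetrahedron, cube and icosahedron, respectively. It acts irreducibly on $\mathbb R^3$ and has $3d-3$ reflection planes, called *mirrors*. At most $3,4,5$ mirrors, respectively, contain a given line. In suitable orthonormal coordinates the following forms $\Phi=\Phi_d$ are invariant:

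$$\Phi_3=y_1y_2y_3,\qquad\Phi_4=\tfrac14(y_1^4+y_2^4+y_3^4),$$

$$\begin{aligned}\Phi_6&=y_3\prod_{i=0}^4\Big(y_3+2y_1\cos\frac{2\pi i}5+2y_2\sin\frac{2\pi i}5\Big)\\&=y_3^6-5(y_1^2+y_2^2)y_3^4+5(y_1^2+y_2^2)^2y_3^2+2y_3(y_1^5-10y_1^3y_2^2+5y_1y_2^4).\end{aligned}$$

The first two cases are immediate. The factors of $\Phi_6$ correspond to the six pairs of opposite vertices of the icosahedron, so a reflection of $\Gamma$ sends $\Phi_6$ to $\pm\Phi_6$. The fifteen reflections are conjugate, so the minus sign would make this sextic vanish on fifteen planes, which is impossible.

For $\nu\neq0$, let $T$ be the restriction of $\nu^T\nabla\Phi$ to the plane $M=\nu^\perp$. It is a binary form of degree $d-1$. Substitution gives:

| $d$ | $\nu$ | $T$ |
|---|---|---|
| $3$ | $(1,1,1)$ | $-(y_1^2+y_1y_2+y_2^2)$ |
| $4$ | $(1,1,-3)$ | $\frac19(y_1+y_2)(8y_1^2-11y_1y_2+8y_2^2)$ |
| $6$ | $(1,0,-3)$ | $-22\,y_3(5y_2^4-30y_2^2y_3^2+93y_3^4)$ |

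In each case $T$ vanishes on at most one real line of $M$, counted with multiplicity. This property survives small changes of $\nu$.

*Step 2: a general position for $M$.* Put $\omega(y)=y\times\nabla\Phi(y)$. If $y$ lies in a mirror $a^\perp$, so does $\nabla\Phi(y)$. Consequently

$$\omega(y)\in\mathbb Ra\qquad\text{for all }y\in a^\perp. \tag{10}$$

The map $\omega$ does not vanish identically on any mirror. Otherwise it would vanish on a whole orbit of mirrors. By irreducibility these have no common line, so they cover at least two lines of $M$. On those lines $\nabla\Phi(y)\in\mathbb Ry$, so $T$ would vanish on both, against Step 1.

Thus $\omega$ vanishes on only finitely many lines contained in mirrors. Perturb $\nu$ so that $M$ contains none of these lines and no intersection of two mirrors. The mirrors then cut $M$ in $3d-3$ distinct lines. The form $T$ vanishes on none of them: if $T(y)=0$ with $0\neq y\in M\cap a^\perp$, then $\nabla\Phi(y)\in M\cap a^\perp=\mathbb Ry$, and so $\omega(y)=0$.

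*Step 3: the function.* Given a basis $e_0,e_1$ of $M$ and a vector $e_2\notin M$, put

$$y=e_0+x_1e_1+x_2e_2,\qquad P_0(x)=-e_0^T\omega(y),\qquad Q_0(x)=e_1^T\omega(y).$$

For $x_2=0$, the value $Q_0=\det(e_1,e_0,\nabla\Phi(y))$ is a fixed nonzero multiple of $T(y)$, and $P_0=x_1Q_0$.

If $q=d$, let $e_1$ span the zero line of $T$. If there is none, let it span any line of $M$ lying in no mirror. We use all $3d-3$ mirrors.

If $q=d-1$, choose a mirror whose trace is adjacent to the zero line of $T$ in the circular order of the lines of $M$, or any mirror if $T$ has no zero line. Take both $e_1$ and $e_2$ in this mirror, and use the other $3d-4$ mirrors. By (10), $e_1^T\omega$ vanishes on the span of $e_1,e_2$, so $\deg Q_0\leqslant d-1$.

In either case the mirrors in use give $N(d,q)$ lines of the $x$-plane. They cross the $x_1$-axis at distinct points, all lying in a bounded open interval $I$ on whose closure $Q_0(\cdot,0)\neq0$.

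Let $f=P_0/Q_0$ and $X=I\times(-\varepsilon,\varepsilon)$. Since $f(x_1,0)=x_1$, for small $\varepsilon$ we have $Q_0\neq0$ and $\partial f/\partial x_1>0$ on $X$, and each of these lines meets every horizontal segment of $X$. By (10), $f$ equals the constant $-e_0^Ta/e_1^Ta$ on the line given by $a^\perp$. Hence $f$ has $N(d,q)$ distinct flat levels.

*Step 4: rank and type.* Cancel the common factors of $P_0,Q_0$ and make the denominator positive on $X$. The resulting type $(d',q')$ satisfies $d'\leqslant d$ and $q'\leqslant q$.

The mirrors in use have no common line, so the corresponding $\ell_i$ span a three-dimensional space. If $F,G$ were forms in two linear forms $u,v$, every linear factor of $F-tG$ would lie in the span of $u,v$. Therefore $d'\geqslant2$ and $r(f)=3$.

Theorem 7(iii) now gives $N(d',q')\geqslant N(d,q)$. By (3),

$$N(d',q')\leqslant3d-6\quad\text{if }d'<d,\qquad\qquad N(d,q')<N(d,q)\quad\text{if }q'<q.$$

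Hence $(d',q')=(d,q)$. □

Call $N(d,q)$ *attained* if some function of type $(d,q)$, not of the form (5), has $N(d,q)$ flat levels on some $X$.

**COROLLARY 15.** *The bound $N(d,q)$ is attained if $d\geqslant2q$, if $d\leqslant4$, and for the types $(6,5)$ and $(6,6)$. The bound $N(d,d)$ is attained if and only if $d\in\{2,3,4,6\}$.*

*Proof.* If $d\geqslant2q$ or $d=q=2$, then $N(d,q)=d+q-1$ and Theorem 13(i) applies. The other listed types are those of Theorem 14. The "only if" part is Theorem 7(iv). □

**REMARK 16.** Two quantitative questions are not settled here. For the remaining types, the largest number of flat levels of a function not of the form (5) lies between $d+q-1$ and $N(d,q)$, and is at most $3d-4$ if $q=d$; we do not determine it. We also do not decide whether $d+q-1$ levels suffice in Theorem 7(ii).

## 5. Rational Functions with Flat Levels in Optimization

We finally apply the above results to the problems

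$$\min_{x\in S}f(x)\qquad\text{and}\qquad\max_{x\in S}f(x), \tag{11}$$

where $f$ is of the kind (2) and $S\subset X$ is a nonempty polytope.

*Case 1 – $f$ is quasilinear*

By Theorem 8, $f=\varphi(u/v)$ with $\varphi$ monotone, and hence strictly monotone, on $J$. The optimal solutions of (11) are those of the linear fractional function $u/v$, with minimum and maximum interchanged when $\varphi$ decreases. Each problem becomes one linear program under the Charnes–Cooper transformation [7].

*Case 2 – $f$ has more than $N(d,q)$ flat levels*

Now $f$ need not be quasilinear, but (5) holds by Theorem 7. The derivative $\varphi'$ has at most $2d-2$ zeros $\tau_i$ in $J$. The hyperplanes $\{u=\tau_iv\}$ divide $X$ into at most $2d-1$ open convex sets, and $f$ is pseudolinear on each of them.

Two linear programs give points $x^-,x^+$ minimizing and maximizing $w=u/v$ on $S$. Both optimal values of (11) are then found among at most $2d$ numbers:

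$$f(x^-),\qquad f(x^+),\qquad\varphi(\tau_i)\ \text{ with }\ w(x^-)<\tau_i<w(x^+).$$

Each of these values is attained on the segment $[x^-,x^+]$.

*Case 3 – $f$ has at least $d+q-1$ flat levels*

Let $r=r(f)$, and let $U=(u_1,\dots,u_r)$ collect the affine functions of Lemma 5(ii). Since $Q>0$, the map $U$ has no zero in $X$. Given an optimal point $x^*$, the set

$$L=\{x:U(x)\in\mathbb R\,U(x^*)\}$$

is an affine subspace of codimension at most $r-1$. By homogeneity, $f=f(x^*)$ on $L\cap S$. A vertex of $L\cap S$ lies in a face of $S$ of dimension at most $r-1$.

By Theorem 7, each problem in (11) therefore has a solution on a face of dimension at most three, whatever $n$ is. With $d+q$ flat levels, a face of dimension at most two suffices.
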